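# Exact penalty thresholds for the generalized information criterion with exponentially many exchangeable covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** Selection of a fixed target model by the generalized information criterion is studied when the candidates, of unrestricted size, may draw on $e^{cn+o(n)}$ additional exchangeable covariates. Under Wald-type conditions, and for all but countably many $c\ge0$, the thresholds for linear penalties that separate overfitting, consistency and underfitting are found exactly. Under Lipschitz and regularity conditions, the limiting probability of correct selection at a positive threshold is also found. For correctly specified, nondegenerate Lipschitz models with all covariates exchangeable and $c>0$, one explicit penalty does asymptotically as well as the best rule that knows the true law up to the labels of the covariates.

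**AMS 2000 subject classifications:** Primary 62J02; secondary 62J12, 62B10.

**Keywords and phrases:** Variable selection, information criterion, consistency, phase transition, relative entropy.

**Contents:** 1. Introduction. 2. Generalized information criterion. 3. Asymptotic properties. 4. Proofs. 5. Conclusions.

## 1. Introduction

The generalized information criterion (GIC) charges a penalty $\alpha_n$ for each variable in a model. For a fixed list of likelihood models, Xu and McLeod [20] found a constant $\gamma$ such that $\alpha_n\sim rn$ is consistent for $0<r<\gamma$ and underfits for $r>\gamma$. At $r=\gamma$ they excluded only overfitting. For a growing number $p_n$ of covariates, sufficient conditions for consistency are given in [4, 8, 11, 22], and the fit attainable by irrelevant covariates is studied in [7]. These works do not locate the consistent penalties when $\log p_n$ is proportional to $n$. In that regime, the limits of recovery by rules that know the true model size have been studied in information theory [1, 10, 13, 15].

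This article determines both penalty thresholds for general likelihoods under Wald-type conditions, when $n^{-1}\log p_n\to c<\infty$ and $c$ avoids a countable set. The target is fixed and the additional covariates are exchangeable. Both thresholds depend on $c$, and the upper one can be smaller than $\gamma$. Under the further conditions stated in Section 3, we settle the boundary case and exhibit an asymptotically optimal penalty.

## 2. Generalized information criterion

The observations are independent copies $(Z_i,W_{i1},W_{i2},\ldots)$ of $(Z,W_1,W_2,\ldots)$, with values in standard Borel spaces. Here $Z=(Y,X,U)$ consists of a response, a vector $X\in\Re^d$ with $d$ fixed, and a latent variable $U$. Its law $P$ is arbitrary. Given $Z$, the $W_j$ are independent with a common law $\mu_U$. By de Finetti's theorem, this amounts to exchangeability of the $W_j$ given $(Y,X)$. The first $p_n$ of them are observed. Each $W_j$ may be a block of dependent variables.

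Candidates are grouped into a list $\mathfrak T$ of *types*. A type $\tau$ has a size $\kappa_\tau\in\{0,1,\ldots\}$, uses $k=k_\tau\ge0$ of the $W_j$, and has a likelihood $f_\tau(z,w_1,\ldots,w_k;\theta)\ge0$, $\theta\in\Theta_\tau$. There are finitely many types of each size, but the sizes may be unbounded. A candidate model is a type together with a tuple $\mathbf j$ of $k$ distinct indices not exceeding $p_n$. For $\alpha_n>0$, the selected model $\hat{\mathcal S}_n$ is any minimizer of

$$\mathrm{GIC}(\tau,\mathbf j)=-2\sup_{\theta\in\Theta_\tau}\sum_{i=1}^n\log f_\tau(Z_i,W_{i\mathbf j};\theta)+\alpha_n\kappa_\tau. \tag{2.1}$$

The target $\mathcal S_0$ is a type with $k=0$, labelled $\tau=0$. Following [20], we speak of overfitting or underfitting when the selected size is above or below $\kappa_0$.

The main case is *subset selection*. There the $W_j$ are real and a type is a pair $(A,k)$ with $A\subseteq\{1,\ldots,d\}$. Its size is $|A|+k$, and its likelihood involves only $(y,x_A,w)$. Taking all pairs gives a search over all subsets of the $d+p_n$ covariates. Taking only pairs with $k=0$ gives the fixed lists of [20].

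## 3. Asymptotic properties

Write $[k]=\{1,\ldots,k\}$, and let $P_k$ be the law of $(Z,W_1,\ldots,W_k)$. For another law $Q$ of this vector and $T\subseteq[k]$, let $D_T(Q)$ be the relative entropy of its $(Z,W_T)$-marginal with respect to $P_{|T|}$. Put

$$\mathcal Q_k(c)=\{Q:\ D_T(Q)\le |T|c\ \text{ for all }T\subseteq[k]\}.$$

The constraint for $T=\emptyset$ says that $Z$ keeps the law $P$. Define

$$V_\tau(\theta,c)=\sup_{Q\in\mathcal Q_k(c)}E_Q\log f_\tau(\cdot\,;\theta),\qquad L_\tau(c)=\sup_{\theta\in\Theta_\tau}V_\tau(\theta,c). \tag{3.1}$$

For the target, $L_0=\sup_\theta E\log f_0(Z;\theta)$ does not depend on $c$. We use the following conditions.

**C1.** Each $\Theta_\tau$ is a compact metric space. For each $\theta$, the likelihood is upper semicontinuous at $\theta$ for $P_k$-almost all $(z,w)$. Suprema over parameters are measurable.

**C2.** There is a $P$-integrable $g$ with $\log f_\tau(z,w;\theta)\le g(z)$ for all $\tau,w,\theta$. Also $L_0>-\infty$.

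**C3.** $p_n\to\infty$ and $n^{-1}\log p_n\to c<\infty$. Either $c=0$, or every $L_\tau$ is left continuous at $c$.

For a fixed list, C1 and C2 follow from Wald's conditions [19] by adding a point at infinity where the likelihood vanishes. Since each $L_\tau$ is monotone, C3 excludes only countably many $c$. It excludes none if $E\log f_\tau(\cdot\,;\theta)>-\infty$ for all $\tau,\theta$, because $Q\in\mathcal Q_k(c)$ implies $(1-\delta)Q+\delta P_k\in\mathcal Q_k((1-\delta)c)$. No model has to be correctly specified.

With $\min\emptyset=\infty$ and $\sup\emptyset=-\infty$, set

$$\gamma_-(c)=0\vee\sup_{\kappa_\tau>\kappa_0}\frac{2\{L_\tau(c)-L_0\}}{\kappa_\tau-\kappa_0},\qquad
\gamma_+(c)=\min_{\kappa_\tau<\kappa_0}\frac{2\{L_0-L_\tau(c)\}}{\kappa_0-\kappa_\tau}, \tag{3.2}$$

$$\Delta(c)=\min_{\kappa_\tau=\kappa_0,\ \tau\ne0}\{L_0-L_\tau(c)\}.$$

For $r>0$, let $\mathfrak T(r)$ be the set of types maximizing $2L_\tau(c)-r\kappa_\tau$. By C2 it is finite and nonempty.

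**Theorem 3.1.** *Assume C1–C3 and $n^{-1}\alpha_n\to r\in[0,\infty)$. Almost surely, the following hold for all large $n$.*

*(1) If $r>0$, the selected type belongs to $\mathfrak T(r)$.*

*(2) If $\Delta(c)<0$, or $r<\gamma_-(c)$, or $r>\gamma_+(c)$, then $\hat{\mathcal S}_n\ne\mathcal S_0$.*

*(3) Suppose $\Delta(c)>0$ and $\gamma_-(c)<\gamma_+(c)$. Then GIC overfits if $r<\gamma_-(c)$, selects $\mathcal S_0$ if $\gamma_-(c)<r<\gamma_+(c)$, and underfits if $r>\gamma_+(c)$.*

Thus consistency is decided whenever $\Delta(c)\neq0$ and $r\ne\gamma_\pm(c)$. In the setting of [20] we have $\Delta>0$, $\gamma_-=0$ and $\gamma_+=\gamma$, so their conclusions for $0<r\ne\gamma$ are recovered. Their conclusions for $r=0$ use a chi-squared limit in addition to Wald's conditions. Section 3.2 shows that some such addition is necessary.

The boundary cases require more smoothness.

**C4.** Each $\Theta_\tau$ is a compact subset of a Euclidean space, and there is $K=K_\tau(z,w)\ge1$ such that

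$$|\log f_\tau(\cdot\,;\theta)|\le K,\qquad |\log f_\tau(\cdot\,;\theta)-\log f_\tau(\cdot\,;\theta')|\le K\|\theta-\theta'\|.$$

If $k=0$, then $EK^2<\infty$. If $k\ge1$, then $K\ge|g|$ and $E\exp(K^a)<\infty$ for some $a>0$.

For a type with $k\ge1$ and for $\lambda>0$, define

$$\phi_{\theta,\lambda}(z)=\lambda\log\int f_\tau(z,w;\theta)^{1/\lambda}\mu_u^{\otimes k}(dw),\qquad
q_{\theta,\lambda}=\exp\{(\log f_\tau-\phi_{\theta,\lambda})/\lambda\}.$$

Let $Q_{\theta,\lambda}$ have density $q_{\theta,\lambda}$ with respect to $P_k$, and let $\Theta_\tau^*$ be the set of maximizers of $V_\tau(\cdot,c)$. Call $\tau$ *regular* if $c>0$ and every $\theta\in\Theta_\tau^*$ admits $\lambda=\lambda_\theta>0$ with

$$D_{[k]}(Q_{\theta,\lambda})=kc,\qquad D_T(Q_{\theta,\lambda})<|T|c\quad(\emptyset\ne T\subsetneq[k]). \tag{3.3}$$

In that case put $\psi_{\tau,\theta}=\phi_{\theta,\lambda_\theta}+kc\lambda_\theta$. Types with $k=0$ are always called regular, with $\psi_{\tau,\theta}=\log f_\tau(\cdot\,;\theta)$ and $\lambda_\theta=0$.

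For $k=1$ and $c>0$, regularity holds if $f_\tau(Z,W_1;\theta)$ has an atomless law given $Z$ for each $\theta\in\Theta^*_\tau$. Indeed, the entropy then increases continuously from $0$ to $\infty$ as $\lambda$ decreases from $\infty$ to $0$.

Let $\mathbb G$ be the centred Gaussian process with $E\{\mathbb G\psi\,\mathbb G\psi'\}=\mathrm{Cov}\{\psi(Z),\psi'(Z)\}$. When

$$\log p_n=cn+b\sqrt n+o(\sqrt n), \tag{3.4}$$

define, for regular types,

$$\xi_\tau=\max_{\theta\in\Theta_\tau^*}\{\mathbb G\psi_{\tau,\theta}+k_\tau b\lambda_\theta\}.$$

**Theorem 3.2.** *Assume C1–C4, (3.4), and $\alpha_n=rn+t\sqrt n+o(\sqrt n)$ with $r>0$. Suppose that $\mathfrak T(r)$ contains the target and another type, and that all its members are regular. Put*

$$\Xi=\max_{\tau\in\mathfrak T(r),\,\tau\ne0}\{2(\xi_\tau-\xi_0)-t(\kappa_\tau-\kappa_0)\}.$$

*If $\Pr\{\Xi=0\}=0$, then $\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\to\Pr\{\Xi<0\}$.*

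**Corollary 3.1.** *Assume C1–C4, (3.4), $\Delta(c)>0$, and $n^{-1}\alpha_n\to r=\gamma_+(c)\in(\gamma_-(c),\infty)$. Suppose that the members of $\mathfrak T(r)$ are regular and that*

$$\zeta=\min_{\tau\in\mathfrak T(r),\,\tau\neq0}\frac{2(\xi_0-\xi_\tau)}{\kappa_0-\kappa_\tau}$$

*has a continuous law. Then*

$$\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}=\Pr\{\zeta>(\alpha_n-rn)/\sqrt n\}+o(1),$$

*and up to $o(1)$ the remaining probability is that of underfitting.*

Under C4 this settles the case $r=\gamma$ of [20]. Suppose that the types in $\mathfrak T(\gamma)$ have unique maximizers, and that the log-likelihood ratios of the target against the others are nonconstant there. Then $\zeta$ is a minimum of finitely many nondegenerate normal variables. So a penalty $\alpha_n\sim\gamma n$ is consistent if and only if $(\gamma n-\alpha_n)/\sqrt n\to\infty$.

For $k=0$ the underlying expansion goes back to Vuong [18] and Shapiro [16]. For $k=1$ and a single parameter value, it parallels second-order results in lossy source coding [5].

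We next consider correctly specified subset selection.

**C5.** The problem is one of subset selection, with $\kappa_0\ge1$. Each likelihood is a density in $y$ with respect to a fixed $\sigma$-finite measure. For some $\theta_0$, $f_0(\cdot\,;\theta_0)$ is the conditional density of $Y$ given $(X,U)$.

Let $\bar f_A$ be the conditional density of $Y$ given $(X_A,U)$, and put

$$i_A=\log\frac{f_0(\cdot\,;\theta_0)}{\bar f_A},\qquad I_A=E\,i_A(Z)\in[0,\infty],\qquad c^*=\min_{|A|<\kappa_0}\frac{I_A}{\kappa_0-|A|}.$$

Say that *all covariates are exchangeable* if $d=\kappa_0$ and, given $U$, the coordinates of $X$ are also independent with law $\mu_U$. In that case, arrange the $d+p_n$ covariates in a uniformly random order. Let $\pi_n$ be the supremum of the probability of identifying the true set, over all rules that know $P$, $\mu$, $\kappa_0$ and $U_1,\ldots,U_n$, but not the order.

**Theorem 3.3.** *Assume C1–C3 and C5.*

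*(1) Suppose $c<c^*$, and $L_{(A,0)}<L_0$ for every candidate $A\ne\mathcal S_0$ of size $\kappa_0$. Then $\Delta(c)>0$ and*

$$\gamma_-(c)\le2c<2c^*\le\gamma_+(c).$$

*(2) Suppose that C4 holds, all covariates are exchangeable, and no $i_A$ with $A\neq\mathcal S_0$ is almost surely constant. Suppose also that $c>0$ or that $\mathfrak T$ is finite. Then the penalty*

$$\alpha_n=2\log p_n+(\log n)^2$$

*satisfies $\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\ge\pi_n-o(1)$. Moreover, $\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\to1$ if $c<c^*$, and $\pi_n\to0$ if $c>c^*$.*

The constant $c^*$ is the screening capacity that appears in [1, 10, 13, 15]; see [2] for conditionally independent covariates. The rules in those papers know the true size. Random access codes [21] allow an unknown number of users, but are designed for a known channel. In part (2), GIC knows neither the size, the parameter, the covariate law nor the latent variables. It nevertheless matches the optimal success probability, including when $c=c^*$.

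### 3.1. Examples of linear regression

Let $Y=X^T\beta+\varepsilon$, where $\varepsilon$ is an independent standard normal variable, $d=\kappa_0$, and every $\beta_j\ne0$. Search all subsets using the normal likelihood, with coefficients in $[-R,R]$ and standard deviation in $[1/R,R]$. Take $R$ large enough to contain the parameters used below. For covariates of finite variance, C1, C2 and C5 hold, and C3 excludes no $c$. Let $0<c<c^*$ and $\rho=(1-e^{-2c})^{1/2}$. Let $\gamma$ be the threshold of [20], computed from the types with $k=0$.

*Independent standard normal covariates.* Here

$$2c^*=\gamma=\min_{\emptyset\ne T\subseteq\mathcal S_0}|T|^{-1}\log(1+\|\beta_T\|^2).$$

Since $\gamma_+(c)\le\gamma$, Theorem 3.3 gives $\gamma_+(c)=\gamma$. Let $Q$ be the law under which $W_1=\rho\varepsilon+(1-\rho^2)^{1/2}\eta$, with $\eta$ an independent standard normal variable. It has relative entropy $c$, and adding $W_1$ to the true model leaves residual variance $e^{-2c}$. Hence $\gamma_-(c)=2c$, and the two thresholds are $2c$ and $\gamma$.

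*Independent covariates with a common nonnormal law of mean zero and variance one.* Now $\gamma_-(c)<2c$. So the penalty $2\log p_n$ of [9] is not minimal, even to first order.

To see this, suppose $\gamma_-(c)=2c$. By C2 and Lemmas 4.1 and 4.4, this value is attained by some $(A,k)$, $\theta$ and $Q$. Inequality (4.4) below forces $A=\mathcal S_0$ and $k\geq1$. Let $Q'$ have density $f_\tau(\cdot\,;\theta)/f_0(\cdot\,;\theta_0)$ with respect to $P_k$. Then

$$D(Q\|Q')=D(Q\|P_k)-kc\le0,$$

so $Q'=Q$, and the $Z$-marginal of $Q'$ is $P$. Thus the fitted combination of the independent $W_j$, plus normal noise, is normal. By Cramér's theorem, independent summands of a normal variable are normal, so all coefficients of the $W_j$ vanish. This gives $Q'=P_k$ and $kc=0$, a contradiction.

*Equicorrelated covariates.* Let each covariate be $U$ plus its own noise, all independent standard normal, and let $\beta=(1,1)^T$. Then $\mathrm{Var}(Y)=7$, and regression on one true covariate leaves variance $5/2$. Hence $\gamma=\log(5/2)$, while $c^*=\frac14\log3$. The law under which

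$$W_1=U+\rho(Y-2U)/\sqrt3+(1-\rho^2)^{1/2}\eta$$

belongs to $\mathcal Q_1(c)$. It has $EW_1^2=2$ and $EYW_1=2+\sqrt3\rho$. For $\frac12\log\frac32<c<c^*$, therefore,

$$\gamma_+(c)\le\log\{7-(2+\sqrt3\rho)^2/2\}<\gamma.$$

Consistent penalties still exist. But every $r\in(\gamma_+(c),\gamma)$ now underfits, although it is consistent for fixed lists.

### 3.2. An example with a sublinear penalty

Take any $\alpha_n=o(n)$, and put $\epsilon_m=\min\{1/2,(\alpha_m+1)/m\}$. Let $Y$ be uniform on $[0,1]$, and let the target contain only this density. A second model, larger in size by one, contains it too. For each $m$, it also contains all densities equal to $1+\epsilon_m$ on $m$ of the $2m$ equal subintervals and to $1-\epsilon_m$ on the rest.

These densities form a sequence converging uniformly to $1$. Indexed by $\{0\}\cup\{1/j:j\ge1\}$, they satisfy Wald's conditions. A sample of size $n$ meets at most $n$ of the $2n$ intervals. So twice the log-likelihood ratio is at least $2n\log(1+\epsilon_n)$, which exceeds $\alpha_n$ for large $n$, and GIC overfits. The endpoint $r=\gamma_-=0$ therefore cannot be added to the consistent range in Theorem 3.1.

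## 4. Proofs

The theorems rest on seven lemmas. When the type is fixed we write $f_\theta=f_\tau(\cdot\,;\theta)$. Put

$$M_n(h)=\max_{\mathbf j}\sum_{i=1}^n h(Z_i,W_{i\mathbf j}),\qquad H(h,c)=\sup_{Q\in\mathcal Q_k(c)}E_Qh,\qquad l_{n,\tau}=\sup_\theta M_n(\log f_\theta).$$

We use the standard entropy inequality

$$E_Qh\le D(Q\|P_k)\quad\text{whenever }E_{P_k}e^h\le1\text{ and }D(Q\|P_k)<\infty. \tag{4.1}$$

**Lemma 4.1.** *For measurable $h\le0$, the supremum $H(h,c)$ is attained. If $0\ge h_m\downarrow h$ almost everywhere under $P_k$ and $c_m\downarrow c$, then $H(h_m,c_m)\downarrow H(h,c)$.*

*Proof of Lemma 4.1.* Identify laws with their densities in $L^1(P_k)$. The set $\mathcal Q_k(c)$ is convex and closed, since relative entropy is convex and lower semicontinuous. The bound on $D_{[k]}$ makes it uniformly integrable. By the Dunford–Pettis theorem it is weakly compact. The map $Q\mapsto E_Qh=\inf_N E_Q\max(h,-N)$ is weakly upper semicontinuous, so it attains its supremum.

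Let $\ell=\lim H(h_m,c_m)\ge H(h,c)$, and suppose $\ell>-\infty$. The sets $\{Q\in\mathcal Q_k(c_m):E_Qh_m\ge\ell\}$ are nonempty, weakly compact and decreasing. A common element $Q$ lies in $\mathcal Q_k(c)$, and $E_Qh\ge\ell$ by monotone convergence. □

**Lemma 4.2.** *If $h$ is bounded and $n^{-1}\log p_n\to c<c'$, then $\limsup n^{-1}M_n(h)\le H(h,c')$ almost surely.*

*Proof of Lemma 4.2.* Let $\mathbf J$ be the first maximizing tuple. For $T\subseteq[k]$, let $R_T$ be the law of $(Z_i,W_{i\mathbf J_T})_{i\le n}$. A union bound over the values of $\mathbf J_T$ gives $R_T\le p_n^{|T|}P_{|T|}^{\otimes n}$ as measures. Hence

$$D(R_T\|P_{|T|}^{\otimes n})\le|T|\log p_n.$$

Let $Q$ be the average over $i\le n$ of the laws of $(Z_i,W_{i\mathbf J})$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Together with convexity, this gives $D_T(Q)\le|T|n^{-1}\log p_n$. So for large $n$,

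$$n^{-1}EM_n(h)=E_Qh\le H(h,c').$$

Changing one observation changes $M_n(h)$ by at most $2\|h\|_\infty$. The bounded differences inequality and the Borel–Cantelli lemma give $n^{-1}\{M_n(h)-EM_n(h)\}\to0$ almost surely. □

The next lemma is a form of the multivariate covering lemma [6, Lemma 8.2], with the usual second moment proof. Constraints indexed by subsets arise for the same reason in nonhierarchical random energy models [3, 12].

**Lemma 4.3.** *Let $1\le k\le p_n$. Let $Q$ have $Z$-marginal $P$, density $q$ with respect to $P_k$, and marginal densities $q_T$. Let $G$ be a measurable set of samples $(z_i,w_i)_{i\le n}$ on which*

$$\sum_i\log q_T(z_i,w_{iT})\le|T|\log p_n-s\qquad(\emptyset\ne T\subseteq[k]). \tag{4.2}$$

*Put $\omega_n=Q^{\otimes n}(G\mid Z_1,\ldots,Z_n)$. Given the $Z_i$, the probability that no $(Z_i,W_{i\mathbf j})_{i\le n}$ belongs to $G$ is at most $(2k+1)^ke^{-s}/\omega_n^2$.*

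*Proof of Lemma 4.3.* Condition on the $Z_i$. Take $k$ disjoint groups of $m=\lfloor p_n/k\rfloor\ge p_n/(2k)$ columns, and consider tuples with one index from each group, in order. Let

$$N=m^{-k}\sum_{\mathbf j}1_G(\mathbf j)\prod_iq(Z_i,W_{i\mathbf j}).$$

Then $EN=\omega_n$. Terms with no common index are independent.

Suppose two tuples agree exactly in the positions $T\ne\emptyset$, and write $\Lambda_T=\prod_iq_T(Z_i,W_{i\mathbf j_T})$. Integrating out the unshared columns bounds the expected product of the two terms by

$$E\bigl[\Lambda_T^2\,1\{\Lambda_T\le p_n^{|T|}e^{-s}\}\bigr]\le p_n^{|T|}e^{-s}.$$

There are at most $m^{2k-|T|}$ such pairs. So $\mathrm{Var}\,N\le e^{-s}\sum_T(2k)^{|T|}\le(2k+1)^ke^{-s}$. Chebyshev's inequality now bounds $\Pr\{N=0\}$. □

**Lemma 4.4.** *Under C1–C3, $V_\tau(\cdot,c)$ is upper semicontinuous. For every nonempty closed $F\subseteq\Theta_\tau$, almost surely*

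$$\limsup_n n^{-1}\sup_{\theta\in F}M_n(\log f_\theta)\le\max_{\theta\in F}V_\tau(\theta,c).$$

*Moreover, $n^{-1}l_{n,\tau}\to L_\tau(c)$ almost surely.*

*Proof of Lemma 4.4.* For the upper bound we adapt Wald's argument [19]. Fix $\theta$ and a real $\ell>V_\tau(\theta,c)$. Let $B_m$ be the open ball of radius $1/m$ about $\theta$, and put

$$h_m=\max\Bigl\{-m,\ \sup_{\theta'\in B_m}\log f_{\theta'}-g\Bigr\}.$$

These functions are bounded and nonpositive, and they decrease almost everywhere to $\log f_\theta-g$. By Lemma 4.1, $Eg+H(h_m,c+1/m)<\ell$ for some $m$. Hence $V_\tau(\cdot,c)<\ell$ on $B_m$, which proves semicontinuity. By Lemma 4.2 and the strong law for $g$, also

$$\limsup_n n^{-1}\sup_{\theta'\in B_m}M_n(\log f_{\theta'})<\ell\quad\text{almost surely}.$$

A finite cover of $F$ gives the upper bound.

If $k=0$ or $c=0$, then $\mathcal Q_k(c)=\{P_k\}$, and the lower bound follows from the strong law for one fixed tuple. Otherwise fix $c'<c$, $\theta$, $Q\in\mathcal Q_k(c')$ and a real $\ell<E_Q\log f_\theta$. Let $G_n$ be the set where $\sum_i\log f_\theta>n\ell$ and (4.2) holds with $s=n(c-c')/2$.

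For an infinite sample from $Q$, the strong law gives $1_{G_n}\to1$ almost surely. By conditional dominated convergence, $\omega_n\to1$ for almost every sequence $(Z_i)$. Given such a sequence, the bounds in Lemma 4.3 are eventually summable. So $l_{n,\tau}>n\ell$ eventually, almost surely.

Countably many such choices give $\liminf n^{-1}l_{n,\tau}\ge\sup_{c'<c}L_\tau(c')$. The right side is $L_\tau(c)$ by C3. □

**Lemma 4.5.** *Under C3 and C4, each type has deterministic sets $\Theta_n\subseteq\Theta_\tau$ of cardinality $n^{O(1)}$ such that, with probability tending to one,*

$$l_{n,\tau}\le1+\max_{\theta\in\Theta_n}M_n(\log f_\theta).$$

*Also, for any deterministic family of $n^{O(1)}$ functions $h$ with $E_{P_k}e^h\le1$, with probability tending to one all of them satisfy $M_n(h)\le k\log p_n+O(\log n)$.*

*Proof of Lemma 4.5.* If $k\ge1$, then

$$\Pr\Bigl\{\max_{i,\mathbf j}K(Z_i,W_{i\mathbf j})>n^{2/a}\Bigr\}\le np_n^ke^{-n^2}E\exp(K^a)\to0.$$

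Take a net of mesh $n^{-1-2/a}$. If $k=0$, then $\Pr\{\max_iK(Z_i)>n\}\to0$, and mesh $n^{-2}$ suffices. The second statement follows by summing $\Pr\{M_n(h)>k\log p_n+s\}\le e^{-s}$ over the family. □

Write $\mathbb G_n\psi=n^{-1/2}\sum_i\{\psi(Z_i)-E\psi(Z)\}$.

**Lemma 4.6.** *Under C1–C4 and (3.4), every regular type satisfies*

$$l_{n,\tau}=nL_\tau(c)+\sqrt n\max_{\theta\in\Theta^*_\tau}\{\mathbb G_n\psi_{\tau,\theta}+kb\lambda_\theta\}+o_P(\sqrt n).$$

*For finitely many regular types, the variables $n^{-1/2}\{l_{n,\tau}-nL_\tau(c)\}$ converge jointly in law to the $\xi_\tau$.*

*Proof of Lemma 4.6.* First let $k\ge1$.

*Step 1: the tilted family.* Restrict $\lambda$ to an interval $[\lambda_1,\lambda_2]\subset(0,\infty)$. Integrals below are over $w$, with respect to $\mu_u^{\otimes k}$. Put $\bar K=\int K$. By Jensen's inequality and C2, $-\bar K\le\phi_{\theta,\lambda}\le g\le\bar K$. Hence $q_{\theta,\lambda}\le\exp(2\bar K/\lambda_1)$.

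The function $B(z)=2\bar K/\lambda_1+\log\int e^{K^a}$ has moments of all orders, and $\int e^{K^a}q_{\theta,\lambda}\le e^B$. Markov's inequality then gives, for every $j\geq 1$,

$$\int K^jq_{\theta,\lambda}\le C_j(1+B)^{j/a}.$$

In particular, $\log q_{\theta,\lambda}$ is square integrable under $Q_{\theta,\lambda}$. By Jensen's inequality and by differentiation,

$$\phi_{\theta,\lambda}-\phi_{\theta',\lambda}\le\|\theta-\theta'\|\int Kq_{\theta,\lambda},\qquad
-\partial_\lambda\phi_{\theta,\lambda}=\int q_{\theta,\lambda}\log q_{\theta,\lambda}\in[0,B].$$

So $\phi_{\theta,\lambda}$ is Lipschitz in a bounded Euclidean parameter, with a square integrable constant and envelope. Such a class is Donsker [17, Example 19.7].

Each $D_T(Q_{\theta,\lambda})$ is continuous in $(\theta,\lambda)$. This follows from bounded convergence for fixed $z$, and then from domination by $B$. Moreover,

$$\partial_\lambda\int q_{\theta,\lambda}\log q_{\theta,\lambda}=-\lambda^{-3}\,\mathrm{Var}_{Q_{\theta,\lambda}}(\log f_\theta\mid z).$$

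Thus $D_{[k]}(Q_{\theta,\lambda})$ is strictly decreasing in $\lambda$ unless it vanishes identically. It follows that (3.3) has a unique solution $\lambda_\theta$, continuous in $\theta$, on a compact neighbourhood $\mathcal N$ of $\Theta_\tau^*$ in $\Theta_\tau$.

Extend the definition of $\psi_\theta=\psi_{\tau,\theta}$ to $\mathcal N$, and write $q_\theta=q_{\theta,\lambda_\theta}$. Then $\log f_\theta=\psi_\theta+\lambda_\theta(\log q_\theta-kc)$. By (4.1), $E_Q\log f_\theta\le E\psi_\theta$ for every $Q\in\mathcal Q_k(c)$, with equality at $Q_{\theta,\lambda_\theta}$. Hence $E\psi_\theta=V_\tau(\theta,c)$, and on $\mathcal N$,

$$M_n(\log f_\theta)=nV_\tau(\theta,c)+\sqrt n\,\mathbb G_n\psi_\theta+\lambda_\theta\{M_n(\log q_\theta)-kcn\}. \tag{4.3}$$

*Step 2: the upper bound.* By Lemma 4.4, parameters at distance at least $\delta>0$ from $\Theta_\tau^*$ eventually fall short of $l_{n,\tau}$ by a positive multiple of $n$. For small $\delta$, the remaining points of $\Theta_n$ lie in $\mathcal N$. At all these points, Lemma 4.5 and (3.4) give, with probability tending to one,

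$$M_n(\log q_\theta)-kcn\le kb\sqrt n+o(\sqrt n).$$

Insert this in (4.3) and use $V_\tau\le L_\tau$. Letting $\delta\downarrow0$, the upper bound follows from continuity of $\lambda_\theta$ and asymptotic equicontinuity of $\mathbb G_n\psi_\theta$.

*Step 3: the lower bound.* Fix $\theta\in\Theta_\tau^*$ and $\epsilon>0$, and let $Q=Q_{\theta,\lambda_\theta}$. Let $G_n$ be the set where (4.2) holds with $s=\epsilon\sqrt n$ and

$$\sum_i\log q_\theta\ge k\log p_n-2\epsilon\sqrt n.$$

Put $e(z)=E_Q(\log q_\theta\mid z)$ and $\sigma^2=E\,\mathrm{Var}_Q(\log q_\theta\mid Z)$. Then $Ee(Z)=kc$. Also $\sigma>0$, since otherwise $q_\theta=1$ almost everywhere and $kc=0$.

For almost every sequence $(Z_i)$, the conditional law under $Q$ of $n^{-1/2}\sum_i\{\log q_\theta-e(Z_i)\}$ tends to $N(0,\sigma^2)$. Indeed, the strong law gives convergence of the variances and Lindeberg's condition. The constraints (4.2) for proper subsets hold with conditional probability tending to one, by the strict inequalities in (3.3). With $\Phi$ the standard normal distribution function, we get almost surely

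$$\omega_n=\Phi\Bigl(\frac{x_n-\epsilon}{\sigma}\Bigr)-\Phi\Bigl(\frac{x_n-2\epsilon}{\sigma}\Bigr)+o(1),\qquad x_n=\frac{k\log p_n-\sum_ie(Z_i)}{\sqrt n}.$$

By (3.4) and the central limit theorem, $x_n=O_P(1)$. So the bound in Lemma 4.3 tends to zero in probability. Consequently $M_n(\log q_\theta)\ge k\log p_n-2\epsilon\sqrt n$ with probability tending to one. Apply this and (4.3) on a finite $\delta$-net of $\Theta_\tau^*$, and let $\epsilon,\delta\downarrow0$. This proves the expansion.

If $k=0$, then (4.3) holds with no last term, and the class $\{\psi_\theta\}$ is Donsker by C4. The same localization proves the expansion. Finally, a finite union of Donsker classes is Donsker, so joint convergence follows by continuous mapping. □

The last lemma is the information density converse of [15, Theorem 2], adapted to our setting. Put $J_n(A)=\sum_ii_A(Z_i)$ and $m_A=\kappa_0-|A|$.

**Lemma 4.7.** *Assume C5 and that all covariates are exchangeable. For every $s>0$,*

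$$\pi_n\le\Pr\{J_n(A)>m_A\log p_n-s\ \text{ for all }A\subsetneq\mathcal S_0\}+2^{\kappa_0}\kappa_0!\,e^{-s}.$$

*Proof of Lemma 4.7.* Let $\mathbf v$ be the tuple of positions of the true covariates. By exchangeability, it is independent of the reordered covariate array and the $U_i$. Fix a rule and $A\subsetneq\mathcal S_0$, and put $m=m_A$.

On the event $J_n(A)\le m\log p_n-s$, the conditional density of the responses is at most $p_n^me^{-s}\prod_i\bar f_A$. This product is a density in the responses, and it depends on $\mathbf v$ only through $\mathbf v_A$. There are $(p_n+m)!/p_n!\ge p_n^m$ equally likely completions of $\mathbf v_A$. For given data, at most $m!$ of them make the rule's answer correct.

Average over the completions and integrate over the responses. The probability that the rule is correct and the event occurs is then at most $m!\,e^{-s}$. Summing over $A$ proves the lemma. □

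### 4.1. Proofs of Theorems

*Proof of Theorem 3.1 (1).* By C2, $l_{n,\tau}\le\sum_ig(Z_i)$ for all types. The strong law and Lemma 4.4 show that, eventually, $\mathcal S_0$ has smaller GIC than all models of size above

$$\kappa_0+2(Eg-L_0+1)/r.$$

Finitely many types remain. For each of them, Lemma 4.4 gives, almost surely,

$$n^{-1}\min_{\mathbf j}\mathrm{GIC}(\tau,\mathbf j)\to r\kappa_\tau-2L_\tau(c).$$

Hence the selected type eventually belongs to $\mathfrak T(r)$. □

*Proof of Theorem 3.1 (2).* In each case some fixed type has $2L_\tau(c)-r\kappa_\tau>2L_0-r\kappa_0$. By Lemma 4.4, a model of this type eventually beats $\mathcal S_0$. □

*Proof of Theorem 3.1 (3).* If $r<\gamma_-(c)$, a larger type eventually beats $\mathcal S_0$. Since $r<\gamma_+(c)$ and $\Delta(c)>0$, the target in turn beats the finitely many other types of size at most $\kappa_0$. So GIC overfits.

If $\gamma_-(c)<r<\gamma_+(c)$, then $r>0$ and $\mathfrak T(r)=\{0\}$. If $r>\gamma_+(c)$, then $\mathfrak T(r)$ contains only smaller types. Part (1) finishes both cases. □

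*Proof of Theorem 3.2 and Corollary 3.1.* By Theorem 3.1 (1), only types in $\mathfrak T(r)$ matter. They satisfy $2\{L_\tau(c)-L_0\}=r(\kappa_\tau-\kappa_0)$. By Lemma 4.6,

$$n^{-1/2}\max_{\tau\in\mathfrak T(r),\,\tau\ne0}\{2(l_{n,\tau}-l_{n,0})-\alpha_n(\kappa_\tau-\kappa_0)\}$$

converges in law to $\Xi$. Among these types, the target wins if this variable is negative and loses if it is positive. This proves the theorem.

In the corollary, all other members of $\mathfrak T(r)$ are smaller than the target. Put

$$\zeta_n=n^{-1/2}\Bigl[\min_{\tau\in\mathfrak T(r),\,\tau\ne0}\frac{2(l_{n,0}-l_{n,\tau})}{\kappa_0-\kappa_\tau}-rn\Bigr].$$

The target wins if $\zeta_n>(\alpha_n-rn)/\sqrt n$, and a smaller type wins if the inequality is reversed. By Lemma 4.6, $\zeta_n\to\zeta$ in law. The distribution functions converge uniformly because the limit is continuous. □

*Proof of Theorem 3.3 (1).* By C5 and Jensen's inequality, $L_0=E\log f_0(Z;\theta_0)$. Let $\tau=(A,k)$. The $W_j$ are independent of $Y$ given $(X_A,U)$, and $f_\theta$ is a density in $y$. So $E_{P_k}(f_\theta/\bar f_A)\le1$. From (4.1) and $E\log\bar f_A=L_0-I_A$,

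$$L_\tau(c)-L_0\le kc-I_A. \tag{4.4}$$

Here $I_A\ge0$ always, and $I_A\ge c^*m_A$ when $m_A>0$. Also $\kappa_\tau-\kappa_0=k-m_A$.

If $k>m_A$, the right side of (4.4) is at most $c(k-m_A)$. This gives $\gamma_-(c)\le2c$. If $k<m_A$, it is at most $-c^*(m_A-k)$, which gives $\gamma_+(c)\ge2c^*$. If $k=m_A\ge1$, it is negative. The case $k=m_A=0$ is covered by the hypothesis, so $\Delta(c)>0$. □

*Proof of Theorem 3.3 (2).* If $c>0$, then $n^{-1}\alpha_n\to2c>0$. As in the proof of Theorem 3.1 (1), only finitely many types then need to be considered. Apply Lemma 4.5 to the functions $\log(f_\theta/\bar f_A)$. With probability tending to one, every model of these types satisfies

$$\mathrm{GIC}((A,k),\mathbf j)-\mathrm{GIC}(\mathcal S_0)\ge2J_n(A)-m_A\alpha_n+k(\log n)^2-O(\log n).$$

For large $n$ the right side is positive if $A=\mathcal S_0$ and $k\ge1$. If $A\subsetneq\mathcal S_0$, it is positive when $J_n(A)>m_A\log p_n+s_n$, where $s_n=\kappa_0(\log n)^2$. Hence

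$$\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\ge\Pr\{J_n(A)>m_A\log p_n+s_n\ \text{ for all }A\subsetneq\mathcal S_0\}-o(1). \tag{4.5}$$

Comparing with Lemma 4.7 for $s=s_n$,

$$\pi_n-\Pr\{\hat{\mathcal S}_n=\mathcal S_0\}\le\sum_{A\subsetneq\mathcal S_0}\Pr\{|J_n(A)-m_A\log p_n|\le s_n\}+o(1).$$

A sum of $n$ independent copies of a nonconstant variable lies in any given interval of length $x$ with probability $O((1+x)/\sqrt n)$, uniformly in the interval [14, Chapter 2]. So the right side tends to zero.

Finally, $n^{-1}J_n(A)\to I_A$ almost surely. If $c<c^*$, the right side of (4.5) tends to one. If $c>c^*$, the bound in Lemma 4.7 with $s=s_n$ tends to zero. □

## 5. Conclusions

For a fixed target and exchangeable additional covariates, the behaviour of GIC with a linear penalty is governed by the entropy-constrained likelihoods (3.1). Under C1–C3 they give the overfitting and underfitting thresholds, with the constant of Xu and McLeod as the special case of a fixed list. Under the further conditions of Theorems 3.2 and 3.3, we also obtain the selection probability at a threshold and an asymptotically optimal penalty.

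Theorem 3.2 does not cover boundaries where (3.3) fails, for instance where several entropy constraints are active at once. The results also do not cover growing targets or nonexchangeable designs, for which [8, 11, 22] give sufficient conditions. Exact thresholds for general likelihoods in those settings would be a natural next step.
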